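# A Short Convergence Proof for FIRM

Claude

*Autonomous unpublished manuscript*

**Abstract.** FIRM is a federated algorithm of Byeon, Ryu, Di, and Kim for multimodal tomography. Their convergence theorem states that all its limit points are optimal and that, if the iterates are bounded, accuracy $\epsilon$ is reached in $O(1/\epsilon^2)$ rounds. We give a short, self-contained proof. Comparing each inner iterate with the last iterate of the same loop bounds the number of rounds by the net displacement of that loop. The proof needs no Lagrange multipliers and no warm-start analysis. As a supplement, we combine the same estimate with Hoffman's bound to show that boundedness is automatic and that $O(1/\epsilon)$ rounds suffice.

## 1. Introduction

X-ray fluorescence and X-ray transmission scans of one sample give images that are linked by a linear relation. FIRM [3] exploits this relation while leaving each dataset with its owner. Agents take gradient steps on their own data, and a server mixes and clips the results. The step size is held fixed during an inner loop and reduced between loops. This paper simplifies the proof of the main guarantee for the method, [3, Theorem 3.13].

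### 1.1. Problem statement

Let $A\in\mathbb R^{m\times n}$ be nonzero, let $b_1,\dots,b_N\in\mathbb R^m$, and let $c_1,\dots,c_{N-1}\ge0$ satisfy $0<\sum_i c_i\le1$. The reconstruction problem is

$$
\min_{w\in\mathcal W}\ f(w):=\sum_{i=1}^N\|Aw_i-b_i\|^2,\qquad
\mathcal W:=\Big\{w\in\mathbb R^{Nn}_+ : w_N=\sum_{i=1}^{N-1}c_iw_i\Big\}.
\tag{1.1}
$$

### 1.2. Related literature

The algorithm and its interpretation as a quadratic penalty method are due to [3]. First-order penalty methods for general convex programs are studied in [8, 9, 10].

The only earlier proof of the theorem that we know is the one in [3], which builds on Lan and Monteiro [8]. It estimates the objective gap coordinate by coordinate and converts that estimate into a feasibility rate using an optimal multiplier. It then compares consecutive penalty functions to show that each inner loop starts with a small gap.

Our tools come from the analysis of the proximal gradient method. Inequality (3.3) below is a form of [1, Lemma 2.3]. Böhm and Daniilidis [2] apply it with a later iterate as the test point to prove that proximal gradient sequences are self-contracted; see also [6]. We borrow that choice of test point. We combine it with the familiar way of deriving an $O(1/t)$ bound on gradient norms from sufficient decrease [4, 11]. The passage to limit points is the classical one for penalty methods [12, Theorem 17.1]. Every fact needed for the main theorem is proved below.

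### 1.3. Contributions

- *A shorter proof.* We show that an inner loop with step size $\eta$ that starts at $w^0$ and ends at $u$ takes at most $2+\sqrt2\,\|u-w^0\|/\eta^2$ rounds. The complexity bound in [3, Theorem 3.13] is then a geometric sum (Theorem 3.4).
- *A stronger conclusion.* In a supplement that the main proof does not use, we show that the whole sequence converges and that the complexity is $O(1/\epsilon)$ (Theorem 3.8). In [3, Theorem 3.15], this rate is obtained only above a noise-dependent threshold.

### 1.4. Notation and organization of the paper

Norms are Euclidean for vectors and spectral for matrices. We write $(\cdot)_+$ for the componentwise positive part, $\otimes$ for the Kronecker product, and $\preceq$ for the semidefinite order. We set $\bar A:=I_N\otimes A$ and $b:=[b_1;\dots;b_N]$.

Section 2 sets up the penalized model, §3 describes and analyzes FIRM, and §4 concludes. The proof of the main theorem occupies §3.2 and §3.3.

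## 2. Mathematical Model

Define

$$
d:=(-c_1,\dots,-c_{N-1},1)^\top,\qquad D:=d^\top\otimes I_n,\qquad B:=I_N-\tfrac12dd^\top .
$$

Then $\mathcal W=\{w\ge0: Dw=0\}$. Since $\|d\|^2\le2$, we have $0\preceq B\preceq I$. The modified objective of [3] is the nonnegative convex quadratic

$$
F(w):=f(w)-\tfrac12\Big\|\sum_{i=1}^N d_i(Aw_i-b_i)\Big\|^2=(\bar Aw-b)^\top(B\otimes I_m)(\bar Aw-b).
\tag{2.1}
$$

On $\mathcal W$ the difference $F-f$ is constant, so minimizing $F$ over $\mathcal W$ is equivalent to (1.1). For $\eta>0$, the penalized problem is

$$
\min_{w\ge0}\ Q(w;\eta):=F(w)+\frac1{4\eta}\|Dw\|^2 .
\tag{$P_\eta$}
$$

We write $Q(w)$ when $\eta$ is fixed.

**Definition 2.1** ([3, Definition 3.6]). A point $u\ge0$ is an *$\eta$-optimal solution of $(P_\eta)$* if $\nabla Q(u)\ge-\eta\mathbf 1$ and $\|\nabla Q(u)_{\mathcal J}\|\le\eta$, where $\mathcal J=\{j:u_j>\eta^2\}$.

## 3. The Federated Algorithm

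### 3.1. Description of FIRM

One *round* with step size $\eta$ maps $w$ to $w^+$. Agent $i$ computes $v_i=w_i-2\eta A^\top(Aw_i-b_i)$, and the server returns

$$
w_i^+=\big(v_i+\tfrac{c_i}2Dv\big)_+\quad(i<N),\qquad w_N^+=\big(v_N-\tfrac12Dv\big)_+ .
\tag{3.1}
$$

An *inner loop* starts at some $w^0\in\mathbb R^{Nn}$ and iterates $w^{t+1}=(w^t)^+$. It outputs $w^T$ for the first $T\ge1$ with $\|w^T-w^{T-1}\|\le\eta^2$.

Given $u^0\in\mathbb R^{Nn}$, $r\in(0,1)$, and $\beta\ge1$, FIRM uses the step sizes

$$
\eta_k=r^{k-1}\eta_1,\qquad \eta_1=\beta\,\frac{2-\sum_ic_i^2}{4\|A\|^2}.
$$

Its $k$th inner loop starts at $u^{k-1}$, uses step size $\eta_k$, and outputs $u^k$ after $T_k$ rounds.

Put $\bar\eta:=1/(2\|A\|^2)$. We will show that every loop with $\eta_k\le\bar\eta$ terminates, and for $\beta=1$ this covers all loops. For larger $\beta$, finitely many initial loops may have $\eta_k>\bar\eta$. Any statement about the sequence $\{u^k\}$, here or in [3], presupposes that these terminate. We denote their total number of rounds by $T_{\rm init}$.

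### 3.2. Relation to the Quadratic Penalty Method

The first assertion below is the observation of [3, Proposition 3.2]. Deriving it in Kronecker form also gives the required bound on the Hessian.

**Proposition 3.1.** *A round is the projected gradient step $w^+=(w-\eta\nabla Q(w))_+$. If $\eta\le\bar\eta$, then $S:=I-\eta\nabla^2Q$ satisfies $0\preceq S\preceq I$.*

*Proof.* By (3.1), $w^+=((B\otimes I_n)v)_+$ with $v=w-\eta\nabla f(w)$. By (2.1), $\nabla F=(B\otimes I_n)\nabla f$. Hence

$$
(B\otimes I_n)v=w-\tfrac12D^\top Dw-\eta\nabla F(w)=w-\eta\nabla Q(w).
$$

Differentiating in $w$ gives $S=B\otimes(I_n-2\eta A^\top A)$. Both factors are symmetric with eigenvalues in $[0,1]$. ∎

**Lemma 3.2.** *Let $\eta\le\bar\eta$ and $w\in\mathbb R^{Nn}$. There is a vector $s\ge0$ with $s^\top w^+=0$ such that*

$$
\eta\nabla Q(w^+)=s+S(w-w^+).
\tag{3.2}
$$

*Moreover, for every $z\ge0$,*

$$
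2\eta\big(Q(w^+)-Q(z)\big)\le\|w-z\|^2-\|w^+-z\|^2 .
\tag{3.3}
$$

*Proof.* Let $s:=w^+-(w-\eta\nabla Q(w))$ be the amount added by clipping. It is nonnegative and vanishes wherever $w^+$ is positive. Substituting it into $\eta\nabla Q(w^+)=\eta\nabla Q(w)+(I-S)(w^+-w)$ gives (3.2).

Put $x=w-w^+$ and $y=w^+-z$, so that $s^\top y\le0$. Expanding the quadratic $Q$ about $w^+$ and using $0\preceq S\preceq I$, we get

$$
\begin{aligned}
2\eta\big(Q(w^+)-Q(z)\big)&=2(s+Sx)^\top y-y^\top(I-S)y\\
&\le(x+y)^\top S(x+y)-\|y\|^2\ \le\ \|x+y\|^2-\|y\|^2 . \qquad ∎
\end{aligned}
$$

### 3.3. Convergence results

We first analyze a single inner loop with an arbitrary starting point.

**Proposition 3.3.** *An inner loop with $\eta\le\bar\eta$ terminates. Its number of rounds $T$ and its output $u$ satisfy*

$$
T\le2+\frac{\sqrt2\,\|u-w^0\|}{\eta^2}.
\tag{3.4}
$$

*Moreover, $u$ is an $\eta$-optimal solution of $(P_\eta)$, and*

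$$
Q(u)-Q(z)\le\nabla Q(u)^\top(u-z)\le\eta\|u-z\|\qquad\text{for all }z\ge0 .
\tag{3.5}
$$

*Proof.* For $t\ge1$ we have $w^t\ge0$, so (3.3) with $w=z=w^t$ gives

$$
2\eta\big(Q(w^t)-Q(w^{t+1})\big)\ge\|w^{t+1}-w^t\|^2 .
$$

The right side exceeds $\eta^4$ unless the round is the last one. Since $Q\ge0$, the loop terminates.

Now let $1\le t\le T-1$. Adding up these decreases from $w^t$ onward, and then applying (3.3) with $w=w^{t-1}$ and $z=u$, we obtain

$$
(T-1-t)\,\eta^4\ \le\ 2\eta\big(Q(w^t)-Q(u)\big)\ \le\ \|w^{t-1}-u\|^2-\|w^t-u\|^2 .
$$

Summing over $t$ yields $\tfrac12(T-1)(T-2)\,\eta^4\le\|w^0-u\|^2$, which implies (3.4).

By (3.2) and the stopping rule, $\nabla Q(u)=s/\eta+e$ with $\|e\|\le\eta$, where $s\ge0$ vanishes on the support of $u$. This gives both conditions of Definition 2.1. Since $s^\top(u-z)\le0$, it also gives the second inequality in (3.5). The first is convexity. ∎

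FIRM works on $(P_\epsilon)$ only when $\epsilon$ is one of the values $\eta_k$, and the proof in [3] accordingly takes $\epsilon=\eta_K$. That is the case $\epsilon=\eta_K$ of the next theorem. Other tolerances are rounded down to the next step size, and Remark 3.5 shows how to attain them exactly.

**Theorem 3.4** (Byeon, Ryu, Di, and Kim [3, Theorem 3.13]). *All limit points of $\{u^k\}$ minimize $F$ over $\mathcal W$, and hence solve (1.1).*

*Suppose also that $\|u^k\|\le M$ for all $k\ge0$. Given $\epsilon>0$, let $K$ be the first index with $\eta_K\le\min\{\epsilon,\bar\eta\}$. Then $u^K$ is an $\eta_K$-optimal solution of $(P_{\eta_K})$, and the number of rounds used to compute it is at most*

$$
T_{\rm init}+\frac{2\bar\eta^2+3M}{(1-r^2)\,\eta_K^2}=O(1/\epsilon^2)\qquad(\epsilon\to0).
$$

*Proof.* Let $z$ be any point of $\mathcal W$, which is nonempty because it contains $0$. For all large $k$, (3.5) gives

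$$
F(u^k)+\frac1{4\eta_k}\|Du^k\|^2\le F(z)+\eta_k\|u^k-z\| .
$$

Along a subsequence converging to $\bar u\ge0$, the right side tends to $F(z)$. Both terms on the left are nonnegative and $\eta_k\to0$, so $D\bar u=0$ and $F(\bar u)\le F(z)$. Thus $\bar u$ is optimal.

By Proposition 3.3, $u^K$ is $\eta_K$-optimal, and $T_k\le(2\bar\eta^2+3M)/\eta_k^2$ whenever $\eta_k\le\bar\eta$. The bound follows from $\sum_{k\le K}\eta_k^{-2}\le\eta_K^{-2}/(1-r^2)$. It is $O(1/\epsilon^2)$ because $\eta_K>r\epsilon$ once $\epsilon\le\min\{\eta_1,\bar\eta\}$. ∎

This completes the proof of the main theorem. The rest of the section goes beyond what is proved in [3].

**Remark 3.5** (Tolerances between two step sizes). Suppose that $\eta_K<\epsilon\le\bar\eta$, and run the $K$th loop with step size $\epsilon$ instead. By Proposition 3.3, its output $u$ is an $\epsilon$-optimal solution of $(P_\epsilon)$ itself. By (3.4), the total cost remains $O(1/\epsilon^2)$ provided that $u$ is bounded independently of $\epsilon$.

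To check this, let $u^*$ be a limit point of the original bounded sequence, and let $g=\nabla F(u^*)$. Any $w\ge0$ lies within $\|Dw\|$ of $\mathcal W$: replace $w_N$ by $\sum_ic_iw_i$. Convexity and the optimality of $u^*$ therefore give

$$
Q(w;\epsilon)-F(u^*)\ge-\|g\|\|Dw\|+\frac{\|Dw\|^2}{4\epsilon}\ge-\epsilon\|g\|^2 .
$$

Summing (3.3) with $z=u^*$ over the $T$ rounds of this loop, and then using (3.4), yields

$$
\|u-u^*\|^2\le4M^2+2\|g\|^2\epsilon^2T\le4M^2+2\|g\|^2\big(2\bar\eta^2+\sqrt2\,\|u-u^{K-1}\|\big).
$$

The left side grows quadratically in $\|u\|$ and the right side linearly, so $u$ is bounded.

### 3.4. A supplement: convergence at rate $O(1/\epsilon)$

The proof of Theorem 3.4 bounded the displacement $\|u^k-u^{k-1}\|$ by $2M$. In fact it is $O(\eta_k)$. To show this we use one outside result, a special case of Hoffman's bound, which is also a tool in [3, Theorem 3.15]. A *box* is a product of closed, possibly unbounded, intervals.

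**Lemma 3.6** (Hoffman [7]). *For each matrix $E$ there is a constant $\gamma$ with the following property. For every box $X$ and all $x,y\in X$, some $x'\in X$ satisfies $Ex'=Ey$ and $\|x'-x\|\le\gamma\|E(x-y)\|$.*

Let $G:=[\bar A;D]$, and fix a $\gamma$ that is valid for both $G$ and $D$. Note that $Q(w;\eta)$ depends on $w$ only through $Gw$. The set $\bar A\mathcal W$ is a polyhedral cone, so it has a unique point nearest to $b$. Hence (1.1) has a solution $u^*$, and its solution set is $\{z\ge0:Gz=Gu^*\}$.

The next lemma is an error bound of the kind known for polyhedral problems [13]. A direct proof is given in Appendix A.

**Lemma 3.7.** *There are constants $C$ and $\eta_0\in(0,\bar\eta]$, depending only on $A$, $b$, and $c$, such that the output $u$ of any inner loop with $\eta\le\eta_0$ satisfies $\|G(u-u^*)\|\le C\eta$.*

**Theorem 3.8.** *Without any boundedness assumption, $\{u^k\}$ converges to a solution $u^\infty$ of (1.1), and*

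$$
\|u^k-u^\infty\|=O(\eta_k),\qquad T_k=O(1/\eta_k).
$$

*In particular, the point $u^K$ of Theorem 3.4 is computed in $O(1/\epsilon)$ rounds. The implied constants do not depend on $k$ or $\epsilon$.*

*Proof.* It suffices to consider large $k$. By Lemmas 3.6 and 3.7, there is a point $z\ge0$ with $Gz=Gu^k$ and

$$
\|z-u^{k-1}\|\le\gamma\|G(u^k-u^{k-1})\|\le\gamma C(1+1/r)\,\eta_k .
$$

In the $k$th loop we have $Q(z)=Q(u^k)\le Q(w^t)$ for $1\le t\le T_k$. By (3.3), no round of this loop increases the distance to $z$. Therefore

$$
\|u^k-u^{k-1}\|\le2\|z-u^{k-1}\|=O(\eta_k).
$$

These displacements decay geometrically, so $u^k$ converges at the stated rate. The limit is optimal by Theorem 3.4. Finally, (3.4) gives $T_k=O(1/\eta_k)$, and $\sum_{k\le K}1/\eta_k=O(1/\epsilon)$. ∎

## 4. Conclusions

The convergence theorem for FIRM can be proved one inner loop at a time. The stopping rule certifies the quality of the output, and the net displacement of the loop bounds its cost. The resulting constant is explicit and contains no multiplier or dimensional factor.

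A sharper bound on the displacement removes the boundedness hypothesis and gives the rate $O(1/\epsilon)$ at every noise level. The constant in that rate involves Hoffman constants, which may be large for tomographic matrices. We have not estimated them.

## Appendix A. Proof of Lemma 3.7

We use an exchange argument in the style of the proximity theorems of [5]. Let $\eta\le\bar\eta$, and write $\lesssim$ for inequality up to a factor depending only on $A$, $b$, and $c$. Put

$$
\delta:=\|G(u-u^*)\|,\qquad \rho:=\eta(1+\delta).
$$

By Lemma 3.6, there is a solution $z$ of (1.1) with $\|u-z\|\le\gamma\delta$. The box $\{h:-z\le h\le u\}$ contains both $0$ and $u-z$. By Lemma 3.6 again, it contains a vector $h$ with $Dh=Du$ and $\|h\|\le\gamma\|Du\|$. Thus $u-h\in\mathcal W$ and $z+h\ge0$. We apply the second inequality of (3.5) at these two points.

At the point $u-h$, it reads

$$
\nabla F(u)^\top h+\frac{\|Du\|^2}{2\eta}\le\eta\|h\| .
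$$

Hence $\|Du\|\le2\gamma\eta\,(\eta+\|\nabla F(u)\|)$. By (2.1), $\|\nabla F(u)\|\lesssim\|\bar Au-b\|\lesssim1+\delta$. Therefore $\|h\|\lesssim\rho$.

Next let $y:=u-z-h$, so that $Dy=0$ and $\|y\|\lesssim\delta+\rho$. At the point $z+h$, (3.5) reads $\nabla F(u)^\top y\le\eta\|y\|$. Since $z$ is optimal and $z+y=u-h$ is feasible, we also have $\nabla F(z)^\top y\ge0$. Because $Dy=0$, we have $(B\otimes I_n)y=y$, so $\nabla F$ may be replaced by $\nabla f$ in both inequalities. Subtracting them gives

$$
2\big(G(u-z)\big)^\top Gy=2\big(\bar A(u-z)\big)^\top\bar Ay\le\eta\|y\| .
$$

Since $Gz=Gu^*$, it follows that

$$
\delta^2=\big(G(u-z)\big)^\top(Gy+Gh)\le\tfrac\eta2\|y\|+\delta\|Gh\|\lesssim\rho(\delta+\rho).
$$

Solving this quadratic inequality gives $\delta\le C'\rho=C'\eta(1+\delta)$ for some $C'>0$ depending only on $A$, $b$, and $c$. For $\eta\le\eta_0:=\min\{\bar\eta,1/(2C')\}$, we conclude that $\delta\le2C'\eta$. ∎
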